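# Exponential Lower Bounds for Min-Partition Evolution on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Min-partition evolution is the algorithm of Liu, Latecki and Yan for the dense subgraph partition of a positive hypergraph. Its published running time contains an undetermined factor, the number $\tau$ of iterations. We prove that $\tau$ can be exponential. For every $n=12k+4$ there is a weighted path with self-loops, on $n$ vertices, for which $\tau\ge 2^k$. This holds from the initial permutation used by its authors, and from all but a fraction $8/n$ of all initial permutations. Since $\tau\le 2^n$ always holds, the worst case is $2^{\Theta(n)}$. For such paths with integer weights bounded by $W$, the worst case is $W^{1\pm o(1)}$, provided that $W=n^{\omega(1)}$ and $\log W=n^{o(1)}$. We also obtain exponential bounds for weighted trees without self-loops, and the bound $\Omega(n^{d-4})$ for unweighted $d$-uniform hypergraphs with fixed $d\ge5$. The cause is the degree-sorting heuristic that is meant to accelerate the algorithm. If greedy peeling replaces it, the worst case on weighted graphs with self-loops is still $2^{\Theta(n)}$.

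**Index Terms**—Dense subgraph partition, min-partition evolution, lower bound, greedy peeling, density decomposition

## 1 Introduction

The dense subgraph partition (DSP) of Liu, Latecki and Yan [1] arranges the vertices of a hypergraph in layers of decreasing conditional density. It has been applied to clustering, outlier detection, image matching and the densest $k$-subgraph problem. The accompanying algorithm, min-partition evolution, maintains a permutation that is cut into blocks. Each iteration reorders the blocks independently and then recomputes the cuts. A block is first sorted by degree, and an exact minimum cut is computed only if sorting fails to divide it.

The algorithm is exact, and it is fast in the experiments of [1]. However, its termination is proved by observing that there are only $n!$ permutations, and its time bound is expressed through the number $\tau$ of iterations. This leaves the following question:

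(**Q1**) *Can the convergence analysis of min-partition evolution be improved to a polynomial bound?*

Here *polynomial* means polynomial in the length of the input, with the weights written in binary. We show that the answer is no.

### 1.1 Our Contributions

First, we construct weighted paths with self-loops on which the algorithm simulates a $k$-digit counter in any prescribed base (Theorem 2). Base two gives $2^{\Omega(n)}$ iterations, both from the default start and from almost every other start. Second, for the default start, we transfer the construction to weighted trees without self-loops and to unweighted uniform hypergraphs (Corollary 1). Third, since [1] allows other heuristics in place of degree sorting, we prove an exponential bound for greedy peeling on weighted graphs with self-loops (Theorem 3). Finally, elementary upper bounds show that the exponential bounds are tight up to the constant in the exponent. For weights in the range $W=n^{\omega(1)}$, $\log W=n^{o(1)}$, the dependence on $W$ is also tight on paths, up to a factor $W^{o(1)}$ (Corollary 2).

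The idea is that one block always contains vertices of very different densities, which an exact division would separate at once. The heuristic always finds a much less useful division of this block, so the exact one is not attempted. Each such division changes the mean reward of the block. The block then absorbs neighboring blocks, and the work that separated them has to be repeated.

## 2 Related Methods

Two lines of work are relevant: algorithms for density decomposition, and lower bounds for iterative algorithms.

**Decomposition methods.** The first layer of DSP is an instance of Fujishige's lexicographically optimal base [2]. His decomposition algorithm uses $O(n)$ exact divisions and no merges, so the problem itself is solvable in polynomial time. Tatti [3] studies the graph case, including an approximation based on the greedy peeling analyzed by Charikar [4]. Danisch et al. [5] combine Frank–Wolfe iterations, isotonic regression and maximum flows.

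The method closest to min-partition evolution is the active-set algorithm of Kumar and Bach [6], which alternates exact divisions with merges. They prove finite convergence, and note that fewer than $n$ iterations are needed from the one-block partition. Their method makes no heuristic divisions.

**Lower bound constructions.** Exponential examples go back to Klee and Minty [7]. We borrow the general idea of gadgets that reset smaller gadgets, used by Friedmann [8] for strategy improvement and by Vattani [9] for $k$-means. De Loera et al. [10], and recently Disser and Mosis [11], prove exponential bounds for Wolfe's minimum-norm-point method, which can also compute the first layer of DSP. That method moves through convex combinations of vertices of a polytope, so these bounds do not apply to min-partition evolution. We know of no published superlinear lower bound on $\tau$.

## 3 Basic Definitions

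**Weights and degrees.** In a positive hypergraph, all edges other than self-loops have positive weight. Let $V$ be the vertex set and $n=|V|$. We write $f(S)$ for the total weight of the edges contained in $S$. The *degree* of $v$ in a set $U\ni v$ is $f(U)-f(U\setminus\{v\})$. A *weighted path* is a path that may have a self-loop at each vertex.

**Mean reward and gain.** For disjoint sets $A$ and $X\neq\emptyset$, the *mean reward of $X$ after $A$* is $(f(A\cup X)-f(A))/|X|$. Let $R$ be a segment of a permutation, let $A$ be the set preceding it, and let $\alpha$ be the mean reward of $R$ after $A$. The *gain* of $X\subseteq R$ is
$$f(A\cup X)-f(A)-\alpha|X|.$$

**Min-partition.** The *min-partition* of a permutation $\mathbf P$ is its unique division into segments, called *blocks*, such that

- (M1) no prefix of a block has positive gain;
- (M2) the mean rewards of the blocks strictly decrease.

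Equivalently, consider the least concave function lying on or above the points $(|S|,f(S))$, where $S$ ranges over the prefixes of $\mathbf P$. We call it the *envelope*. Its corners are the boundaries of the blocks.

**Heuristics.** Let $R$ be a block preceded by $A$. *Degree sorting* lists $R$ by decreasing degree in $A\cup R$; this is Algorithm 5 of [1]. *Greedy peeling* repeatedly deletes a vertex of $R$ of least degree in what remains of $A\cup R$, and lists $R$ in reverse order of deletion. Ties may be broken arbitrarily.

**Iteration.** One iteration of min-partition evolution [1, Algorithms 1, 4 and 6] consists of the following steps.

1. For each block, compute the heuristic order. *Accept* it if one of its prefixes has positive gain.
2. For each block $R$ whose heuristic order was rejected, find $X\subseteq R$ of maximum gain. If this gain is positive, move $X$ to the front of $R$, keeping the order within $X$ and within $R\setminus X$. We call this the *exact step*.
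3. Compute the min-partition of the new permutation.

The algorithm stops after an iteration that changes nothing, and $\tau$ counts all iterations. In [1], blocks already found to be indivisible are skipped, which does not affect the run.

**Default start.** The *default start* is the heuristic order of the whole set $V$. For degree sorting, this is the initial permutation used in [1, Section 8].

## 4 Cell Graphs and the Counter

In this section, we first build graphs whose degrees and mean rewards can be prescribed almost independently. We then give three conditions under which a heuristic makes the algorithm count.

### 4.1 Cell Graphs

Divide $V$ into $N$ *cells* of equal size $s\ge2$. A set is *closed* if it is a union of cells. We prescribe

- an integer *value* $a(x)$ for each cell $x$;
- an integer *rank* $g(v)\ge0$ for each vertex $v$;
- *control edges* of positive integer weight between vertices of different cells.

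Let $\gamma(v,X)$ be the total weight of the control edges from $v$ to $X$. For a nonempty closed set $X$, let $a(X)$ and $\bar a(X)$ be the sum and the average of the values of its cells. Put
$$D=1+\max_v\big(g(v)+\gamma(v,V)\big),\qquad K=D\Big(n+2s^2\sum_x|a(x)|\Big).$$

**Definition 1.** *The **cell graph** consists of the control edges, an edge of weight $h_x=2K-2Da(x)$ between every two vertices of each cell $x$, and a self-loop of weight $(s-1)(K-h_x)-g(v)-\gamma(v,V)$ at each $v\in x$.*

Since $h_x\ge K\ge D$, this is a positive graph. Its weights are integers of absolute value $O(sK)$. The *load* of $v$ in $U$ is $g(v)+\gamma(v,V\setminus U)$, which lies in $[0,D)$.

**Proposition 1.** *A cell graph has the following properties.*

*(a) The degree of $v\in x$ in $U$ equals $(s-1)K-h_x|x\setminus U|$ minus the load of $v$ in $U$.*

*(b) If $X$ and $Y$ are closed and $\bar a(X)\ge\bar a(Y)+1$, then $X$ has a larger mean reward than $Y$, whichever closed sets precede them.*

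*(c) In a closed segment preceded by a closed set, every subset that is not closed has negative gain.*

**Proof.** Part (a) follows by adding the weights at $v$. For a set $S$, put $\nu_x=|S\cap x|$. Summing the weights in $S$ gives
$$f(S)=\sum_x\Big(-\nu_x(s-\nu_x)K+\nu_x(2s-1-\nu_x)Da(x)\Big)-\varepsilon(S).$$
Here $\varepsilon(S)$ is $\sum_{v\in S}(g(v)+\gamma(v,V))$ minus the weight of the control edges inside $S$. Adding a vertex increases $\varepsilon$ by an amount in $[0,D)$. Hence the mean reward of a closed set $X$ after a closed set is $(s-1)D\bar a(X)$ minus a number in $[0,D)$. This proves (b).

Let $J=Dn+s^2D\sum_x|a(x)|$. The formula gives $f(S)>-J$ if $S$ is closed, and $f(S)\le-J$ otherwise. So a set that is not closed lies strictly below every chord between two closed sets, which proves (c). □

Thus only closed prefixes need to be examined, and a block consisting of one cell is never divided. All comparisons of mean rewards below use (b).

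### 4.2 Units and Configurations

Fix integers $b,k\ge1$, and let $m=bk$ and $\Lambda=7N$. There are $m$ *units*, and unit $i$ has *level* $\lambda(i)=\lceil i/b\rceil$. It consists of four cells $p_i,r_i,r_i',q_i$. With $\mu_i=2\Lambda^{\lambda(i)}-3i$, their values are
$$a(p_i)=-\mu_i,\quad a(r_i)=-\mu_i-1,\quad a(r_i')=-\mu_i-2,\quad a(q_i)=3\mu_i+3.$$
These four values sum to zero and have absolute value at most $6\Lambda^{\lambda(i)}$. Moreover $\mu_i\ge\Lambda^{\lambda(i)}$, and all $4m$ values are distinct.

There may be one special cell $y$, whose value is smaller than all other values. The remaining cells are *auxiliary*, and their values must sum to zero. A cell of value zero is *neutral*. For each unit $i$ we fix a nonempty set $T_i$ of neutral cells and a set $Z_i$ of at most one neutral cell.

The *states* of the counter are subsets of $[m]=\{1,\dots,m\}$, beginning with $\emptyset$. In a state $F\ne[m]$, the *next unit* is $i=\min([m]\setminus F)$. Put
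$$F^-=\{l\in F:\lambda(l)<\lambda(i)\},\qquad F^+=F\setminus F^-.$$
The following state is $F'=F^+\cup\{i\}$, and $i$ is called its *last unit*.

Every state meets each level in an initial segment. The sizes of these segments are the digits of a number in base $b+1$, and passing to $F'$ adds one to this number. Hence $[m]$ is reached after $(b+1)^k-1$ increments. We also have
$$\mu_l\ge\mu_i+3\qquad(l\in F^+),\tag{1}$$
since such an $l$ either has a higher level than $i$, or has the same level and is smaller than $i$. In particular, the last unit of a state has the least $\mu$ in that state.

A cell is *parked* if it forms a block by itself. In the next definition, the parked cells of nonnegative value come first and those of negative value come last. Each of these two groups is in decreasing order of value. The cell $y$, if present, is always parked.

**Definition 2.** *Let $F$ be a state with next unit $i$ and last unit $j$.*

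- *In the ordered partition $\mathrm{Rest}(F)$, the cells of the units in $F$ other than $p_j$ are parked, and so is $Z_j$. The remaining cells form one block, the **head**.*
- *In the ordered partition $\mathrm{Carry}(F)$, the cells of the units in $F^+$ are parked. The remaining cells form two blocks $L,R$, in this order. The block $R$ consists of $r_i$, $r_i'$, $T_i$ and the negative cells of the units in $F^-$.*

*When $F=\emptyset$, all references to $p_j$ and $Z_j$ are omitted, here and below.*

### 4.3 One Increment in Two Iterations

Let $\Gamma=3N\Lambda^k$. An ordering of a closed set is *sealed* if each of its nonempty proper closed prefixes has value at most $-\Gamma$. In particular, it is sealed if it has no such prefix. Inside a sequence, a cell or a set of cells stands for its vertices, listed consecutively in any order.

**Theorem 1.** *Let $F\neq[m]$ be a state, and suppose that the heuristic behaves as follows.*

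- *(H1) In $\mathrm{Rest}(F)$, it orders the head as $\langle C,r_i,r_i',T_i,p_j\rangle$ with $C$ sealed.*
- *(H2) In $\mathrm{Carry}(F)$, it orders $L$ as $\langle q_i,Z_i,C'\rangle$ with $C'$ sealed.*
- *(H3) In $\mathrm{Carry}(F)$, every nonempty closed prefix of its order of $R$ either equals $r_i$ or contains $r_i\cup r_i'$.*

*If the min-partition is $\mathrm{Rest}(F)$, then the next two iterations produce $\mathrm{Carry}(F)$ and $\mathrm{Rest}(F')$.*

**Proof.** Put $M=\Lambda^{\lambda(i)}$. Call a cell *small* if it is neutral or belongs to a unit in $F^-$. A small cell satisfies
$$|a(x)|\le 6M/\Lambda\le M/N-1.\tag{2}$$
So the absolute values of the small cells sum to at most $M\le\mu_i$.

We have $a(L)=2\mu_i+3+\sum_{l\in F^-}a(q_l)$, which lies between $M$ and $a(q_i)$. Since $L$ has at least two cells,
$$M/N\le\bar a(L)\le a(q_i)-1.\tag{3}$$
The block $R$ consists of $r_i$, $r_i'$ and at least one small cell, and none of its cells is positive. Hence $a(R)\le-M$ and $\sum_{x\subseteq R}(a(x)+\mu_i)\ge-3+M-M/N\ge0$. Therefore
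$$-\mu_i\le\bar a(R)\le-M/N.\tag{4}$$

An order of $R$ with the property in (H3) has no prefix of positive gain. Indeed, $a(r_i)\le\bar a(R)-1$. Any other nonempty proper closed prefix leaves a suffix of small cells. By (2) and (4), this suffix has a larger mean reward than $R$, so the prefix has a smaller one.

*First iteration.* The head has value $-\mu_j$, or $0$ if $F=\emptyset$. Its prefix $C$ has value $2\mu_i+3$, so $\bar a(C)\ge1$ and the heuristic order is accepted. The new permutation is
$$\big\langle (q_l)_{l\in F^+},\ \underbrace{(q_l)_{l\in F^-},Z_j,C}_{L},\ \underbrace{r_i,r_i',T_i,(p_l,r_l,r_l')_{l\in F^-}}_{R},\ (p_l,r_l,r_l')_{l\in F^+}\big\rangle,$$
followed by $y$ if it is present. Each indexed list is in decreasing order of value. This uses that $p_j$ has the largest value among the negative cells of the units in $F$.

A nonempty proper closed prefix of $L$ either consists of small cells, or ends inside $C$ and has value at most $M-\Gamma<0$. By (2) and (3), its gain is negative. The displayed order of $R$ has the property in (H3). So (M1) holds for $\mathrm{Carry}(F)$, and (M2) follows from (1), (3) and (4).

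*Second iteration.* By (H2) and (3), the heuristic order of $L$ is accepted. By (H3), that of $R$ is rejected, so the exact step is applied to $R$. A set of maximum gain is closed. By (2) and (4), adding a small cell to a closed subset of $R$ increases its gain, and so does removing $r_i$ or $r_i'$. Hence the unique maximizer is the set $X$ of small cells of $R$. The new permutation is
$$\big\langle (q_l)_{l\in F^+},\ q_i,\ Z_i,\ \underbrace{C',X}_{H},\ r_i,\ r_i',\ (p_l,r_l,r_l')_{l\in F^+}\big\rangle,$$
again followed by $y$ if it is present. Here $a(H)=-\mu_i$, so
$$-\mu_i\le\bar a(H)\le-M/N.\tag{5}$$

A nonempty proper closed prefix of $C'$ has average value at most $-\Gamma/N\le-\mu_i-1$. Any other nonempty proper closed prefix of $H$ leaves a suffix of small cells. By (2) and (5), the gain is negative in both cases. So (M1) holds for $\mathrm{Rest}(F')$, and (M2) follows from (1) and (5). □

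The first iteration collects the positive cells of the lower levels, and the second collects their negative cells. Afterwards these levels are inside the head again, as they were at the start.

## 5 Lower Bound for Degree Sorting

### 5.1 Construction of the Path

Take $s=2$, and write $x^1,x^2$ for the vertices of a cell $x$. The auxiliary cells are $z$, $t$, and $u_l,u_l'$ for $l\in[m]$. All of them are neutral, and there is no cell $y$. Thus $n=12m+4$. Set
$$T_i=\{t\}\cup\{u_l,u_l':l<i\},\qquad Z_i=\emptyset.$$

The rank of a vertex is twice its position in the sequence
$$\big\langle z^1,\ (p_l^1,q_l)_{l=1,\dots,m},\ z^2,\ (u_l,u_l',p_l^2,r_l,r_l')_{l=m,\dots,1},\ t\big\rangle.\tag{6}$$
For each $l$ there are four control edges of weight $2n$:
$$p_l^1r_l^1,\qquad p_l^2{r_l'}^1,\qquad q_l^1u_l^1,\qquad q_l^2{u_l'}^1.$$
There is also a control edge $z^1t^1$ of weight $4n$. The two ends of any of these edges are called *partners*. Together with the edges inside the cells, these edges form $2m$ disjoint paths on six vertices and one on four vertices. Join these paths end to end by control edges of weight $1$. The cell graph is then a weighted path.

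Call a vertex *demoted* if its partner lies in a later block. By Proposition 1(a), degree sorting lists a closed block by increasing load. The edges of weight $1$ change a load by at most $1$, so they do not affect the order. Hence the vertices that are not demoted come first, in the order (6). The demoted vertices follow, and $z^1$ is the very last if it is demoted.

**Proposition 2.** *On this path, degree sorting satisfies (H1)–(H3) in every state $F\ne[m]$.*

**Proof.** (H1) The only demoted vertices of the head are those of $p_j$. All units $l<i$ belong to $F$, so the order is $\langle C,r_i,r_i',T_i,p_j\rangle$, where $C$ runs from $z^1$ to $p_i^2$. The vertices $z^1,p_i^1,z^2,p_i^2$ occur in this order. Thus every nonempty proper prefix of $C$ splits $z$ or $p_i$, and $C$ is sealed.

(H2) The demoted vertices of $L$ are $z^1$, those of $p_i$, and those of $q_l$ for $l\in F^-$. No $p_l$ with $l<i$ lies in $L$, and the $q_l$ with $l\in F^+$ are parked. So the order is $\langle q_i,C'\rangle$, where $C'$ ends with $z^1$. A proper prefix of $C'$ that contains $z^2$ splits $z$. For $l>i$, the cell $q_l$ lies in $L$ only if $p_l$ does. Hence a nonempty prefix of $C'$ that stops before $z^2$ begins with some $p_l^1$, and it splits $p_l$. So $C'$ is sealed.

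(H3) No vertex of $R$ is demoted. If $F^-=\emptyset$, the order begins with $r_i,r_i'$. Otherwise it begins with $p_1^1$, and $p_1^2$ comes after $r_i$ and $r_i'$. □

Table 1 shows the beginning of a run. Note that unit 1 is separated, absorbed and separated again.

**TABLE 1.** The first six iterations for $b=1$, $k=2$. Bars separate blocks, and dots stand for all other cells.

| Iteration | Configuration | Blocks |
|---|---|---|
| 0 | $\mathrm{Rest}(\emptyset)$ | $\cdots$ |
| 1 | $\mathrm{Carry}(\emptyset)$ | $\cdots\mid r_1r_1't$ |
| 2 | $\mathrm{Rest}(\{1\})$ | $q_1\mid\cdots\mid r_1\mid r_1'$ |
| 3 | $\mathrm{Carry}(\{1\})$ | $\cdots\mid r_2r_2'u_1u_1't\,p_1r_1r_1'$ |
| 4 | $\mathrm{Rest}(\{2\})$ | $q_2\mid\cdots\mid r_2\mid r_2'$ |
| 5 | $\mathrm{Carry}(\{2\})$ | $q_2\mid\cdots\mid r_1r_1't\mid p_2\mid r_2\mid r_2'$ |
| 6 | $\mathrm{Rest}(\{1,2\})$ | $q_2\mid q_1\mid\cdots\mid r_1\mid r_1'\mid p_2\mid r_2\mid r_2'$ |

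### 5.2 Number of Iterations

**Theorem 2.** *For all $b,k\ge1$ there is a weighted path with $n=12bk+4$ vertices and integer weights of absolute value $O(n^2(4n)^k)$ on which min-partition evolution with degree sorting has*
$$\tau\ge(b+1)^k.$$
*This holds for the default start, and for all but a fraction $8/n$ of all initial permutations. The constant in the weight bound is absolute.*

**Proof.** We use the path of Section 5.1. It has $D=O(n)$, $\Lambda\le4n$ and $\sum_x|a(x)|\le12m\Lambda^k$, which gives the weight bound.

Suppose that the initial permutation has no nonempty proper closed prefix. By Proposition 1(c), its min-partition is the single block $\mathrm{Rest}(\emptyset)$. By Theorem 1 and Proposition 2, each of the first $2((b+1)^k-1)$ iterations changes the permutation, and at least one more iteration follows. The default start is the permutation obtained after the first of these iterations. In both cases $\tau\ge2(b+1)^k-2\ge(b+1)^k$.

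The fraction of permutations with a nonempty proper closed prefix is at most
$$\sum_{l=1}^{N-1}\frac{\binom Nl}{\binom{2N}{2l}}\le\sum_{l=1}^{N-1}\binom Nl^{-1}\le\frac2N+\frac{N-3}{\binom N2}\le\frac4N=\frac8n.\qquad\square$$

For $b=1$, Theorem 2 gives $2^{(n-4)/12}$ iterations with weights of $O(n\log n)$ bits. This answers (Q1).

### 5.3 Trees and Unweighted Hypergraphs

**Corollary 1.** *With degree sorting and the default start, each of the following holds for infinitely many $n$.*

*(a) There is an $n$-vertex tree with at most three edges at each vertex, positive integer weights and no self-loops, on which $\tau=2^{\Omega(n)}$.*

*(b) For each fixed $d\ge5$, there is an unweighted $d$-uniform hypergraph with $n$ vertices and no repeated edges, on which $\tau=\Omega(n^{d-4})$.*

**Proof.** Take a path from Theorem 2, with vertex set $V$ of size $n_0$. Adding the same constant to all self-loops changes neither gains nor degree orders. So we may assume that all weights are positive, at the cost of a constant factor in the weight bound. Let $\theta$ be one more than the largest degree. We add a set $Q$ of new vertices as follows.

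For (a), let $b=1$ and $d=2$. Replace the self-loop at each $v$ by an edge $vv'$ of the same weight, and add an edge $v'v''$ of weight $3\theta$. The set $Q$ consists of all $v'$ and $v''$.

For (b), let $k=d-4$, so that all weights are $O(n_0^{d-2})$. Put the complete $d$-uniform hypergraph on a set $Q$ of $cn_0$ vertices, where $c$ is a sufficiently large constant depending on $d$. Replace each edge or self-loop $e$ of weight $w$ by $w$ distinct $d$-sets, each consisting of $e$ and vertices of $Q$.

In both cases the new weight function satisfies $f'(Q\cup S)=f'(Q)+f(S)$ for $S\subseteq V$, and every vertex of $Q$ has degree greater than $d\theta$ in $Q$. So the default start lists $Q$ and then the default start of the path.

The set $Q$ is the unique maximizer of $f'(S)-\theta|S|$. Indeed, deleting a vertex of $V$ increases this quantity, and completing a proper subset $S$ of $Q$ to $Q$ adds weight greater than $\theta|Q\setminus S|$. Therefore $Q$ is a corner of the envelope, and it remains one throughout the run. After $Q$, the algorithm behaves exactly as on the path. Since $n=\Theta(n_0)$, Theorem 2 gives both bounds. □

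## 6 Lower Bound for Greedy Peeling

The path relies on the two vertices of a cell being far apart in the heuristic order. Peeling never separates a cell in this way, so it needs a different construction.

### 6.1 Peeling by Rules

While a block is being peeled, call a cell *gone* if it has been deleted or lies in a later block. Cells in earlier blocks are never gone. A *rule* $X\Rightarrow x$ consists of a set $X$ of cells and a cell $x\notin X$. It is *applicable* if all cells of $X$ are gone and $x$ is an undeleted cell of the block.

**Proposition 3.** *Consider an ordered list of rules in which each cell is the conclusion of at most four rules. For $s=5$, there are ranks and control weights, polynomial in $N$, with the following property. On a closed block preceded by a closed set, peeling deletes one whole cell at a time, and it chooses the conclusion of the first applicable rule whenever there is one.*

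**Proof.** By Proposition 1(a), the remaining vertices of a partly deleted cell have smaller degrees than the vertices of intact cells. So cells are deleted whole, and each new cell is chosen through a vertex of maximum load.

Let $\rho$ be the number of rules, and put $G=\rho(\rho+N+2)$. Reserve one *output* vertex in each cell. To the $h$th rule $X\Rightarrow x$, assign its own non-output vertex of $x$. Give this vertex rank $G-h-\rho|X|$, and join it to the output vertex of each cell of $X$ by a control edge of weight $\rho$. Its load is $G-h$ if all cells of $X$ are gone, and is less than $G-\rho$ otherwise. All other vertices get rank $0$, so their loads are at most $\rho^2<G-\rho$. □

### 6.2 Rules for the Counter

Let $b=1$ and $k\ge2$. The auxiliary cells are three neutral cells $t,\sigma,\eta$, cells $c_1,\dots,c_k$ of value $3\Gamma$, and a cell $c_*$ of value $-3k\Gamma$. The cell $y$ has value $-4kN\Gamma$. Thus $N=5k+5$. Set $T_i=\{t\}$ for all $i$, $Z_1=\emptyset$, and $Z_i=\{\sigma\}$ for $i\ge2$.

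The cells $q_l$ have total value at most $2\Gamma$. Hence every sequence of cells that begins with $c_*$ and ends with some $c_l$ is sealed.

Write $\Pi_l=\{t,p_1,\dots,p_{l-1}\}$. The rules are listed below in order. In groups 1–4, the cell $y$ is added to every premise.

1. $\{\eta\}\Rightarrow x$ for $x=t$ and for every $x=p_l,r_l,r_l',c_l$. Then $\{\eta\}\Rightarrow c_*$.
2. $\{c_1\}\Rightarrow\sigma$. Then $\{c_{l-1}\}\Rightarrow c_l$ and $\{c_{l-1}\}\Rightarrow q_l$ for $l\ge2$. Then $\{c_k,p_l\}\Rightarrow q_l$ for all $l$.
3. $\{\sigma\}\Rightarrow\eta$ and $\{q_1\}\Rightarrow\eta$.
4. For $l=k,\dots,1$, the four rules
$$\Pi_l\cup\{r_l\}\Rightarrow c_l,\qquad\{r_l\}\Rightarrow p_l,\qquad\{r_l'\}\Rightarrow r_l,\qquad\Pi_l\Rightarrow r_l'.$$
After all of these, $\emptyset\Rightarrow t$.
5. $\emptyset\Rightarrow x$ for every cell $x$, in the reverse of the order
$$\mathbf P_0=\langle q_k,\sigma,y,c_*,\text{all other cells},c_1,r_k,r_k'\rangle.$$

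No cell is the conclusion of more than four rules, so Proposition 3 applies.

**Proposition 4.** *On this graph, peeling satisfies (H1)–(H3) in every state $F$ other than $\emptyset$ and $[k]$.*

**Proof.** The cell $y$ is gone in all cases. Since $b=1$, the last unit is $j=\min F$.

(H1) The first five cells deleted from the head are $p_j,t,r_i',r_i,c_i$, all by group 4. It remains to show that $c_*$ is deleted last.

If $i=1$, then $q_1$ is in the head and $\sigma$ is in an earlier block. If $i\ge2$, the opposite holds. Group 5 is never used, for the following reason. If no rule of group 4 is applicable, then $t$ and all $r_l',r_l,p_l,c_l$ are gone, by induction on $l$. If no rule of groups 1–3 is applicable either, then the whole head has been deleted.

Consider the moment when $\eta$ is deleted. We claim that $p_i$ is gone. If $i=1$, then $q_1$ has been deleted, which required $p_1$ to be gone. If $i\ge2$, then $\sigma$ has been deleted, which required $c_1$ to be gone. The cell $c_1$ was deleted after $r_i$, by its rule in group 4. That rule is listed after $\{r_i\}\Rightarrow p_i$, so the claim holds in this case too.

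At this moment no rule of group 2 is applicable. Since $c_i$ and $p_i$ are gone, so are $c_i,\dots,c_k$ and all cells $q_l$ of the head. The cell $\sigma$ is deleted or outside the head. Group 1 now deletes all remaining cells, ending with $c_*$. The order is $\langle c_*,\dots,c_i,r_i,r_i',t,p_j\rangle$, as required.

(H2) When the peeling of $L$ begins, the cells of $\Pi_i\cup\{r_i\}$ are gone and $p_i$ is not. So $c_i$ is deleted first. Group 2 then deletes $c_{i+1},\dots,c_k$ and all $q_l$ in $L$ with $l\ne i$. It also deletes $\sigma$ if $i=1$, and it deletes nothing else. Now $\sigma$ is gone if $i=1$, and $q_1$ is gone if $i\ge2$, so group 3 deletes $\eta$. Group 1 deletes everything except $q_i$ and $Z_i$, ending with $c_*$. Finally, group 2 deletes $Z_i$ and then $q_i$. The order is $\langle q_i,Z_i,c_*,\dots,c_i\rangle$.

(H3) Group 4 deletes the cells of $R$ in the order
$$t,\ r_1',r_1,p_1,\ \dots,\ r_{i-1}',r_{i-1},p_{i-1},\ r_i',r_i.$$
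So the heuristic order begins with $r_i,r_i'$. □

**Theorem 3.** *For every $k\ge2$ there is a positive graph with self-loops, with $n=25(k+1)$ vertices and integer weights of $O(n\log n)$ bits, on which min-partition evolution with greedy peeling has $\tau\ge2^k$ from the default start.*

**Proof.** When $V$ is peeled, only group 5 applies until $y$ is deleted. Group 2 then deletes $\sigma$ and $q_k$. So the default start is $\mathbf P_0$.

Let $R_0$ be the suffix of $\mathbf P_0$ that begins with $y$. Its value is $a(y)-a(q_k)$, so
$$a(y)+1\le\bar a(R_0)\le-4k\Gamma.$$
Every cell other than $y$ has value at least $-3k\Gamma$. Hence no prefix of $R_0$ has positive gain, and the min-partition is $\langle q_k,\sigma,R_0\rangle$.

In the first iteration, peeling reproduces the order of the cells of $R_0$, and this order is rejected. By the same inequalities, the exact step selects $R_0\setminus y$. The new permutation is
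$$\langle q_k,\sigma,c_*,\dots,c_1,r_k,r_k',y\rangle.$$
Its segment from $c_*$ to $c_1$ is sealed and has value $-\mu_k$. By the argument following (5), its min-partition is $\mathrm{Rest}(\{k\})$.

The counter now makes $2^{k-1}-1$ increments, each taking two iterations by Theorem 1 and Proposition 4. Counting also the first iteration and the final one, we get $\tau\ge2^k$. □

## 7 Relation to Upper Bounds

The following bounds use routine potential arguments. We include them to measure the lower bounds.

**Proposition 5.** *For every positive hypergraph, every heuristic and every initial permutation, $\tau\le2^n$. If the weights are integers whose absolute values sum to $B\ge1$, then $\tau\le4nB+1$. If in addition every second iteration uses only exact steps, then $\tau=O(n\log(2nB))$.*

**Proof.** Block boundaries remain prefixes during an iteration, so the envelope $\varphi$ never decreases. Every iteration except the last creates a nonempty prefix set strictly above the old envelope. Each set can play this role only once, so $\tau\le2^n$.

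For integer weights, $\int_0^n\varphi$ is a multiple of $1/2$ in $[-nB,nB]$, and it increases in every iteration except the last. This gives the second bound.

For the third, let the blocks $R_l$ have preceding sets $A_l$, mean rewards $\alpha_l$ and maximum gains $\delta_l\ge0$. Since $f$ is supermodular, every set $S$ satisfies
$$f(S)\le\sum_l\big(f(A_l\cup(S\cap R_l))-f(A_l)\big)\le\sum_l\big(\alpha_l|S\cap R_l|+\delta_l\big)\le\varphi(|S|)+\sum_l\delta_l.$$
Let $\Delta$ be the area between $\varphi$ and the envelope of all points $(|S|,f(S))$, $S\subseteq V$. Then $\Delta\le n\sum_l\delta_l$. An exact step with $\delta_l>0$ adds a triangle of area $\delta_l|R_l|/2\ge\delta_l$. So an iteration of exact steps multiplies $\Delta$ by at most $1-1/n$. As $\Delta$ is a multiple of $1/2$ and is at most $2nB$, the bound follows. □

**Corollary 2.** *With degree sorting or greedy peeling, and the default start, the worst case of $\tau$ on positive graphs with at most $n$ vertices is $2^{\Theta(n)}$. With degree sorting, the worst case on weighted paths with at most $n$ vertices and integer weights of absolute value at most $W$ is $W^{1\pm o(1)}$, provided that $W=n^{\omega(1)}$ and $\log W=n^{o(1)}$.*

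**Proof.** The first claim follows from Theorems 2 and 3 and Proposition 5. For paths, Proposition 5 gives $\tau=O(n^2W)=W^{1+o(1)}$.

For the lower bound, choose the largest $k$ for which the weight bound of Theorem 2, evaluated at $n$, is at most $W$. Put $b=\lfloor(n-4)/(12k)\rfloor$. The assumptions give $k\log n=(1-o(1))\log W$ and $b=n^{1-o(1)}$. Hence $(b+1)^k=W^{1-o(1)}$. □

## 8 Strengths and Limitations

The lower bound for degree sorting needs neither a complicated graph nor an adversarial start, and neither lower bound depends on tie-breaking. Proposition 5 shows that the heuristic is responsible, because switching it off in every second iteration makes the algorithm polynomial.

These are worst-case results about the algorithm as specified in [1], and they do not contradict the experiments reported there. We have not run the authors' software. Our exponential examples have large weights, which Proposition 5 shows to be unavoidable for integer weights. For unweighted $d$-uniform hypergraphs with fixed $d\ge5$, the worst case lies between $\Omega(n^{d-4})$ and $O(n^{d+1})$. We do not know whether $\tau$ can be superlinear on unweighted graphs, or whether Theorem 3 holds on paths.

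## 9 Conclusion

Min-partition evolution can simulate a counter on a weighted path with self-loops. Its worst-case number of iterations is $2^{\Theta(n)}$, and this remains true on weighted graphs with self-loops when greedy peeling replaces degree sorting. The finite convergence proved in [1] therefore cannot be strengthened to a polynomial bound without changing the algorithm.
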